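# On the Automatability of the Primal-Dual Schema and the Local Ratio Technique

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primal-dual or local ratio algorithm needs an effective weight function in every step, and these functions are found by hand. We ask whether they can be dispensed with. If $r$-effective weight functions are promised to exist for every partial solution, can one algorithm that only tests feasibility achieve ratio $r$?

In general it cannot. For covering problems with $r=2$, and for packing problems with any fixed $r>1$, polynomially many tests do not suffice even for ratio $n/\log^2 n$. If the test is given as a circuit, ratio $n^{1/2-\epsilon}$ is impossible in polynomial time unless NP = RP.

The case $r=1$ is different. Effective weight functions may still be exponentially hard to find, but optimality always has a certificate that can be checked with $O(n^3)$ tests. If, in addition, every non negative affine combination of minimal solutions has feasible support, one algorithm finds the optimum in polynomial time. It finds shortest directed paths without seeing the graph.

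**Keywords:** Approximation, Covering Problems, Local Ratio, Oracle Algorithms, Primal-Dual.

## 1 Introduction

### 1.1 Primal-Dual and Local Ratio

The primal-dual schema and the local ratio technique, as tools for approximation, originate in the work of Bar-Yehuda and Even [5, 6]. They account for classical algorithms for *network design* [13], *feedback vertex set* [2] and *interval scheduling* [3].

Bertsimas and Teo [9] described a primal-dual step by a single valid inequality. Bar-Yehuda [4] described a local ratio step by a single weight function. Such a function is *$r$-effective* if the weights of all minimal solutions lie within a factor $r$ of each other. Bar-Yehuda and Rawitz [8] proved that the two descriptions are equivalent. They also pointed out that, for a covering problem, these functions are all that the designer has to supply.

### 1.2 Finding the Weight Functions

Supplying them is not easy, and better growth rates for network design are still being discovered [11, 21]. The greedy algorithm has no such difficulty. It is the same algorithm on every independence system, it only tests feasibility, and it meets its guarantee without being told why the guarantee holds [19]. It is natural to hope for a similar algorithm that matches the best primal-dual algorithm on every problem.

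We are not aware of earlier work on this question, but several lines of work are close to it.

- Borodin, Cashman and Magen [10] proved lower bounds for primal-dual algorithms on specific problems. We assume instead that a good primal-dual algorithm exists.
- Peis, Verschae and Wierz [22] gave conditions on a given system of inequalities under which a primal-dual greedy algorithm performs well. Here no system is given.
- Hausmann and Korte [16] proved oracle lower bounds for general independence systems. Abdi et al. [1] showed that testing idealness of a clutter takes exponentially many feasibility tests.
- Matuschke [20] computed shortest paths in abstract networks. His oracle also returns the order of the elements on a path.

### 1.3 Our Results

Call a problem on $n$ elements *$r$-admissible* if an $r$-effective weight function exists for every infeasible partial solution (for packing, for every non empty set of remaining elements). Such a problem has a local ratio $r$-approximation algorithm. Our algorithms receive only the weights and a feasibility test.

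**Approximation cannot be automated.** On 2-admissible covering problems, ratio better than $n/(2a)$ requires more than $2^{a-2}$ tests (Theorem 2). A trivial algorithm achieves ratio $n$ on every covering problem, so the promise is nearly worthless. When the test is a circuit, there is no polynomial time $n^{1/2-\epsilon}$-approximation unless NP = RP (Theorem 3). For packing problems similar bounds hold for every fixed $r>1$ (Theorem 8).

**Exact problems certify themselves.** Even for $r=1$ it may take exponentially many tests to find a useful weight function (Section 3). Nevertheless, every nontrivial facet of a 1-admissible covering problem is an effective inequality, and its validity can be verified with $O(n^2)$ tests (Theorem 5). This has two consequences:

- The optimum of such a problem can be certified in both directions, so the decision problem is in NP ∩ coNP when feasibility is easy to test.
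- For any known class $\mathcal C$ of such problems, $O(n^3\log|\mathcal C|)$ tests find an optimal solution, given unbounded computation (Theorem 6).

Both statements carry over to packing. For packing, the transition therefore occurs exactly at $r=1$.

**Two polynomial time algorithms.** One algorithm solves every 1-admissible problem that is *equational*, meaning that non negative affine combinations of its minimal solutions have feasible support (Theorem 7). Another achieves ratio $r$ whenever *fully* $r$-effective functions exist for all partial solutions (Theorem 1).

**The role of the relaxation.** Suppose we are given a fractional point that satisfies the effective inequalities. Then $O(n^2\log|\mathcal C|)$ tests suffice to round it with loss $r$, again with unbounded computation (Theorem 4). The two paradigms yield the same algorithms, but a known relaxation carries information that the mere existence of weight functions does not.

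We do not obtain a polynomial time algorithm for all 1-admissible problems, and we do not settle covering problems with $1<r<2$.

Three tools are borrowed. Hiding a random set from an oracle algorithm is standard [16, 25]. Making such instances explicit through list decoding and unique satisfiability is due to Dobzinski and Vondrák [12]. The halving argument comes from exact learning [17, 18]. What is new is that the hard instances are admissible, together with the rigidity argument and the algorithm of Section 5.

### 1.4 Overview

Section 2 contains definitions and known tools. Section 3 gives an example in which finding a weight function is much harder than optimizing. Section 4 treats covering problems, Section 5 exact algorithms, and Section 6 maximization.

## 2 Preliminaries

Let $E=\{1,\ldots,n\}$. We identify subsets of $E$ with their incidence vectors. A *covering problem* is a family $\mathcal F\subseteq 2^E$ that contains $E$ and is closed under taking supersets. Given rational weights $w\ge 0$, we seek $x\in\mathcal F$ minimizing $wx$, and we denote the minimum by $\mathrm{Opt}$. A *query* asks whether a given set belongs to $\mathcal F$.

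For $z\subseteq E$, a *solution* for $(\mathcal F,z)$ is a set $x\subseteq E\setminus z$ with $x\cup z\in\mathcal F$. The family of inclusion-minimal solutions is $\mathrm{Min}(\mathcal F,z)$. Membership in it is verified by $|x|+1$ queries. *Reverse deletion*, which tries to remove the elements one at a time, turns a solution into a minimal one with at most $n$ queries.

### 2.1 Local Ratio

**Definition 1 ([4, 8])** *A non zero function $\delta\ge 0$ that vanishes on $z$ is* $r$-effective *for $(\mathcal F,z)$ if there is a* witness *$\beta\geq 0$ such that $\beta\le\delta x\le r\beta$ for every $x\in\mathrm{Min}(\mathcal F,z)$. It is* fully $r$-effective *if this holds for every solution.*

**Definition 2** *$\mathcal F$ is* $r$-admissible *if an $r$-effective function exists for $(\mathcal F,z)$ whenever $z\notin\mathcal F$.*

**Lemma 1** *If $\mathcal F$ is $r$-admissible and $z\notin\mathcal F$, then $(\mathcal F,z)$ has an $r$-effective function with witness 1.*

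**Proof.** Let $I$ be the set of elements outside $z$ that belong to no minimal solution. Then $\mathrm{Min}(\mathcal F,z\cup I)=\mathrm{Min}(\mathcal F,z)$, and so $z\cup I\notin\mathcal F$. An $r$-effective function for $z\cup I$ is positive on an element of some minimal solution. Hence its witness is positive, and we may divide by it. ■

The following is the generic algorithm of [8]. The initial call is **LR**$(\emptyset,w)$.

**Algorithm LR$(z,w)$**

1. If $z\in\mathcal F$ return $\emptyset$
2. Obtain a non zero $\delta\ge0$ that vanishes on $z$
3. Let $\epsilon$ be maximal with $w-\epsilon\delta\ge0$, and pick $j$ with $\delta_j>0$ and $w_j=\epsilon\delta_j$
4. $x\leftarrow$ **LR**$(z\cup\{j\},\,w-\epsilon\delta)$
5. If $x\cup z\notin\mathcal F$ then $x\leftarrow x\cup\{j\}$
6. Return $x$

We state its analysis in the fractional form of [7].

**Lemma 2** *Let $p\in\mathbb R^n_+$. Suppose that every $\delta$ chosen in Line 2 satisfies $\delta x\le\delta p$ for all $x\in\mathrm{Min}(\mathcal F,z)$. Then* **LR** *returns a minimal solution $x$ with $wx\le wp$.*

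**Proof.** We use induction on the recursion, whose base is trivial. Let $x'$ be the set returned in Line 4. No element of $x'$ can be dropped even when $j$ is present, and $j$ is added only if it is needed. Thus $x$ is minimal. Since $(w-\epsilon\delta)_j=0$,
$$wx=(w-\epsilon\delta)x'+\epsilon\,\delta x\le (w-\epsilon\delta)p+\epsilon\,\delta p=wp. \qquad ■$$

If the functions are $r$-effective we may take $p=rx^*$, where $x^*$ is an optimal solution. Hence **LR** is an $r$-approximation algorithm.

### 2.2 Halving

Fix a class $\mathcal C$ of covering problems on $E$. For each member of $\mathcal C$, declare some outputs *acceptable*.

**Lemma 3 (cf. [17, 18])** *Suppose that for every covering problem $\mathcal G$ on $E$ there are at most $q$ queries and an output that is acceptable for every $\mathcal F\in\mathcal C$ that answers these queries as $\mathcal G$ does. (Possibly there is no such $\mathcal F$.) Then a deterministic algorithm that knows $\mathcal C$ finds an acceptable output with $q(1+\log_2|\mathcal C|)$ queries.*

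**Proof.** Maintain the members of $\mathcal C$ that are consistent with the answers so far. Let $\mathcal G$ consist of the sets that are feasible in more than half of them. This is a covering problem, so we may ask its queries. If all answers agree with $\mathcal G$, return the corresponding output. Otherwise at least half of the candidates are eliminated, and we repeat. ■

## 3 An Introductory Example: A Hidden Transversal

Let $n=2m$ with $m\ge2$, and partition $E$ into pairs $P_1,\ldots,P_m$. Let $A$ contain one element $a_i$ from each pair, and write $P_i=\{a_i,b_i\}$. Let $\mathcal F_A$ consist of the sets that contain $A$ or some pair.

**Lemma 4** *$\mathcal F_A$ is 1-admissible. Yet if $A$ is uniformly random, an algorithm that makes $2^{m/2}$ queries outputs an $r$-effective function for $(\mathcal F_A,\emptyset)$ with $r<m/8$ with probability at most $2^{-m/2}+e^{-m/8}$.*

**Proof.** Let $z\notin\mathcal F_A$. Every minimal solution is $A\setminus z$ or one of the sets $P_i\setminus z$.

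- If $z$ contains some $b_i$, then $P_i\setminus z=\{a_i\}\subseteq A\setminus z$. So every minimal solution is one of the disjoint sets $P_l\setminus z$. Put weight 1 on one element of each.
- Otherwise pick $a_i\notin z$, and put weight 1 on $a_i$ and on every $b_l$ with $l\ne i$.

In both cases all minimal solutions have weight 1.

For the lower bound, fix the algorithm's random bits and run it on the problem whose minimal solutions are the pairs alone. Let $\delta$ be its output. A set that contains no pair contains $A$ with probability at most $2^{-m}$. Hence the run on $\mathcal F_A$ is identical, except with probability $2^{-m/2}$.

Let $\mu=\min_i\delta P_i$. If $\delta$ is $r$-effective, then $\mu>0$ and $\delta A\le r\mu$. By Hoeffding's inequality, except with probability $e^{-m/8}$, the set $A$ takes the heavier element in at least $m/4$ pairs. In that case $\delta A\ge m\mu/8$. ■

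Optimizing over $\mathcal F_A$ is nevertheless easy. The set $A$ can be cheaper than the cheapest pair only if it takes the lighter element in all pairs but at most one. There are $m+1$ such candidates, and we can query them all. So a general algorithm cannot work by reconstructing the weight functions, but it might succeed without them. The next two sections examine when it can.

## 4 Covering Problems

### 4.1 Fully Effective Weight Functions

If minimality plays no role, the design is automatic.

**Theorem 1** *One polynomial time algorithm, using $O(n^2)$ queries, is an $r$-approximation for every $\mathcal F$ that has a fully $r$-effective function for every $z\notin\mathcal F$.*

**Proof.** In Line 2 of **LR**, extend $z$ greedily to a maximal infeasible set $z'$, and use the incidence vector of $B=E\setminus z'$. Every solution meets $B$, so it suffices to show that $|B|\le r$.

Let $\delta$ be fully $r$-effective for $z'$, with witness $\beta$. The set $B$ and all its singletons are solutions for $(\mathcal F,z')$. Thus $|B|\beta\le\delta B\le r\beta$. Since $\delta B>0$ we have $\beta>0$, and the claim follows. ■

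### 4.2 A Lower Bound

For $1\le k\le n$ and non empty $A\subseteq E$, define
$$\mathcal F(k,A)=\{x:\ |x|\ge k\ \text{ or }\ A\subseteq x\}.$$

**Lemma 5** *$\mathcal F(k,A)$ is 2-admissible.*

**Proof.** Let $z$ be infeasible. Put $b=k-|z|$, $A'=A\setminus z$ and $j=|A'|$. Both $b$ and $j$ are positive. A minimal solution is either $A'$ or a set of size $b$.

If $j\ge b$, all minimal solutions have size $b$, and the incidence vector of $E\setminus z$ is 1-effective. If $j<b$, define
$$\delta_e=\begin{cases} b/j & e\in A',\\ 0 & e\in z,\\ 1&\text{otherwise.}\end{cases}$$
Then $\delta A'=b$. A set of size $b$ with $i\le j$ elements in $A'$ has weight $b-i+ib/j$, which lies between $b$ and $2b$. ■

**Theorem 2** *Let $2\le a\le n/2$. There is a class of at most $2^n$ 2-admissible problems with the following property. For every randomized algorithm that makes at most $2^{a-2}$ queries, there is a member on which, under unit weights, the algorithm returns a solution of weight less than $\frac{n}{2a}\mathrm{Opt}$ with probability at most $1/2$.*

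**Proof.** Take $\mathcal F(k,A)$ with $k=\lceil n/2\rceil$ and $A$ a random set of size $a$. Then $\mathrm{Opt}=a$, and a successful output has fewer than $k$ elements.

Fix the random bits, and run the algorithm on the problem $\{x:|x|\ge k\}$. The queries and the output form a list of at most $2^{a-2}+1$ sets. The algorithm can succeed on $\mathcal F(k,A)$ only if some listed set has size less than $k$ and contains $A$. For each listed set this has probability at most $2^{-a}$. ■

The bound is close to best possible. Apply reverse deletion to $E$ in order of decreasing weight. Every feasible set has an element at least as heavy as the heaviest element retained, so this is an $n$-approximation.

### 4.3 Explicit Instances

We use two known results.

- **List decoding [15].** Given $M$ distinct points of $\mathbb F_q^2$ and a bound $\ell$, one can list in polynomial time all polynomials of degree at most $\ell$ whose graphs contain more than $\sqrt{\ell M}$ of the points.
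- **Unique satisfiability [26].** If a randomized polynomial time algorithm accepts uniquely satisfiable formulas with probability at least $1/2$ and never accepts unsatisfiable ones, then NP = RP.

**Theorem 3** *Fix $0<\epsilon<1/2$. Unless* NP = RP, *no randomized polynomial time algorithm returns, with probability at least $1/2$, an $n^{1/2-\epsilon}$-approximation for every 2-admissible covering problem given by a circuit for its feasibility test. This holds even for unit weights.*

**Proof.** Let $\varphi$ be a formula of length $\ell$, with $\ell$ large. Pick a prime $q$ between $\ell^{1/\epsilon}$ and $2\ell^{1/\epsilon}$, and let $E=\mathbb F_q^2$. Then $n^{1/2-\epsilon}=q^{1-2\epsilon}\le q/\ell^2$.

Regard an assignment $u$ as the coefficient vector of a polynomial of degree less than $\ell$, and let $A_u$ be its graph. Put $k=\lfloor q^2/(2\ell)\rfloor$. Declare $x$ feasible if $|x|\ge k$, or if $x\supseteq A_u$ for some satisfying assignment $u$.

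If $|x|<k$, then $q>\sqrt{\ell|x|}$, so list decoding finds every $u$ with $A_u\subseteq x$. Therefore feasibility can be tested in polynomial time, and a circuit for it can be built in polynomial time.

Run the supposed algorithm, with a time limit, and accept if it returns a feasible set of size less than $k$. If $\varphi$ is unsatisfiable, no such set exists. If $\varphi$ has exactly one satisfying assignment $u$, the problem is $\mathcal F(k,A_u)$, which is 2-admissible and has $\mathrm{Opt}\le q$. With probability at least $1/2$ the output then has size at most $q^2/\ell^2<k$. ■

### 4.4 When a Relaxation Is Known

A primal-dual algorithm usually comes with a relaxation that implies its inequalities. Given an optimal point $x^*$ of this relaxation, the lower bound of Theorem 2 disappears.

**Theorem 4** *Fix $x^*\in\mathbb R_+^n$. Let $\mathcal C$ be a known class of problems such that, for each $\mathcal F\in\mathcal C$ and $z\notin\mathcal F$, some $r$-effective function $\delta$ with witness $\beta$ satisfies $\delta x^*\ge\beta$. Then $O(n^2(1+\log|\mathcal C|))$ queries suffice to find $x\in\mathcal F$ with $wx\le r\cdot wx^*$.*

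**Proof.** We verify the hypothesis of Lemma 3. Let $p=rx^*$, and let $\mathcal G$ be any covering problem. If some $x\in\mathcal G$ has $wx\le wp$, the single query $x$ suffices.

Otherwise, by Lemma 2, there is $z\notin\mathcal G$ for which no non zero $\delta\ge0$ vanishing on $z$ satisfies $\delta x\le\delta p$ for all $x\in\mathrm{Min}(\mathcal G,z)$. Normalize $\delta$ to lie in a simplex of dimension at most $n-1$. By Helly's theorem, at most $n$ of these inequalities are already inconsistent.

Ask the $O(n^2)$ queries which verify that the corresponding sets are minimal solutions for $z$. No member of $\mathcal C$ answers them as $\mathcal G$ does, since its effective function for $z$ would satisfy $\delta x\le r\beta\le\delta p$ for each of these sets. ■

## 5 Exact Algorithms

We now turn to 1-admissible problems. They include minimum weight spanning sets of matroids, and shortest directed paths (Section 5.3). Some matroids have no small linear formulation [23, 24], so in general a certificate of optimality cannot come from a compact relaxation. We obtain one from the promise itself.

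### 5.1 Rigid Inequalities

**Definition 3** *Let $\delta\ge0$ have non empty support $B$. The inequality $\delta x\ge1$ is* rigid *for $\mathcal F$ if $\mathrm{Min}(\mathcal F,E\setminus B)$ contains $|B|$ linearly independent sets $x$ with $\delta x=1$.*

Given these sets, rigidity is verified by at most $n(n+1)$ queries. The definition says nothing about the other solutions, of which there may be exponentially many. For 1-admissible problems it nevertheless controls them all.

**Lemma 6** *If $\mathcal F$ is 1-admissible, then every rigid inequality is valid for $\mathcal F$, and $\delta$ is 1-effective for $(\mathcal F,E\setminus B)$.*

**Proof.** Let $z=E\setminus B$. Since $z$ has a non empty minimal solution, $z\notin\mathcal F$. By Lemma 1 there is a function $\delta'$, supported in $B$, that equals 1 on all of $\mathrm{Min}(\mathcal F,z)$. It agrees with $\delta$ on a basis of $\mathbb R^B$, so $\delta'=\delta$.

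Finally, for $x\in\mathcal F$ the set $x\cap B$ is a solution for $(\mathcal F,z)$. It contains a minimal one, and so $\delta x\ge1$. ■

For a covering problem $\mathcal G$ with $\emptyset\notin\mathcal G$, let
$$Q(\mathcal G)=\{\delta\ge0:\ \delta x\ge1\ \text{ for all } x\in\mathcal G\}.$$
By blocking duality, the vertices of $Q(\mathcal G)$ give the facets of $\mathrm{conv}(\mathcal G)+\mathbb R^n_+$ other than the non negativity constraints. We call these facets *nontrivial*.

**Lemma 7** *For every such $\mathcal G$, admissible or not, each vertex of $Q(\mathcal G)$ gives a rigid inequality.*

**Proof.** Let $\delta$ be a vertex with support $B$. The restrictions to $B$ of the sets $x\in\mathcal G$ with $\delta x=1$ span $\mathbb R^B$. Each restriction is a solution for $(\mathcal G,E\setminus B)$. If a proper subset $y$ of it were also a solution, then $y\cup(E\setminus B)$ would be a member of $\mathcal G$ of weight less than 1. Hence each restriction is minimal. ■

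**Theorem 5** *Let $\mathcal F$ be 1-admissible.*

1. *Every nontrivial facet of $\mathrm{conv}(\mathcal F)+\mathbb R_+^n$ is 1-effective for the complement of its support.*
2. *For every $w\ge0$ there is a certificate of polynomial size that a given optimal solution is optimal. It is checked in polynomial time with $O(n^3)$ queries, and the check is sound for every 1-admissible problem.*

**Proof.** The first part follows from Lemmas 6 and 7.

For the second part, let $x$ be optimal and let $\omega=wx$. If $\omega=0$, it suffices to query $x$. Otherwise $w/\omega\in Q(\mathcal F)$. By Carathéodory's theorem there are vertices $\delta^1,\ldots,\delta^t$ of $Q(\mathcal F)$, with $t\le n+1$, and convex multipliers $\lambda_i$ such that
$$w\ \ge\ \omega\sum_{i=1}^t\lambda_i\delta^i. \tag{1}$$
Each $\delta^i$ solves a square 0/1 system, and $\lambda$ may be taken to be a basic solution. So all numbers have polynomial length.

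The certificate consists of $x$, inequality (1), and the sets showing that each $\delta^i$ is rigid. If a 1-admissible problem passes the check, then by Lemma 6 each of its feasible sets $y$ satisfies $wy\ge\omega\sum_i\lambda_i\delta^iy\ge\omega$. ■

**Corollary 1** *For 1-admissible problems given by circuits, the promise problem of deciding whether $\mathrm{Opt}\le t$ is in* NP ∩ coNP. *In particular it is not* NP-*hard unless* NP = coNP.

No assumption is made here about the complexity of computing the effective functions.

**Theorem 6** *For every known class $\mathcal C$ of 1-admissible problems, $O(n^3(1+\log|\mathcal C|))$ queries suffice to find an optimal solution.*

**Proof.** The construction of the certificate in Theorem 5 uses only Lemma 7, so it applies to any covering problem $\mathcal G$. If $\mathcal F\in\mathcal C$ answers the queries of that certificate as $\mathcal G$ does, then by soundness the certified solution is optimal for $\mathcal F$. Apply Lemma 3. ■

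The hard class of Theorem 2 has $\log_2|\mathcal C|\le n$. Thus Theorem 6 fails for $r=2$, even if only a very weak approximation is required.

### 5.2 A Polynomial Time Algorithm

**Definition 4** *$\mathcal F$ is* equational *if the support of every non negative point in the affine hull of $\mathrm{Min}(\mathcal F,\emptyset)$ belongs to $\mathcal F$.*

The algorithm maintains a set $K$ of minimal solutions, and works with the polyhedra
$$P_K=\mathrm{aff}(K)\cap\mathbb R^n_+,\qquad Q_K=\{\delta\ge0:\ \delta y\ge1\ \text{ for all } y\in P_K\}.$$
It optimizes over $P_K$ and then tries to certify the result. Every failure enlarges the affine hull.

To *restart with $x$* means to add $x$ to $K$ and go to Line 2. To *check* a vertex $u$ of $P_K$ means to apply reverse deletion to the support of $u$, obtaining a minimal solution $x$, and to restart with $x$ if $x\ne u$.

**Algorithm Hull$(w)$**

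1. $K\leftarrow\{x\}$, for some minimal solution $x$
2. Find a vertex $v$ of $P_K$ minimizing $w$, and check $v$
3. $\omega\leftarrow wv$; if $\omega=0$ return $v$
4. Find at most $n+1$ vertices $\delta^i$ of $Q_K$ and convex multipliers $\lambda_i$ satisfying (1)
5. For each $\delta=\delta^i$, with support $B$:
6. &emsp; Find $|B|$ vertices $u$ of $P_K$ with $\delta u=1$ whose restrictions to $B$ are linearly independent, and check each of them
7. &emsp; If some $u\cap B$ is not in $\mathrm{Min}(\mathcal F,E\setminus B)$, find a minimal solution $x$ with $\delta x<1$, and restart with $x$
8. Return $v$

**Theorem 7** *Algorithm* **Hull** *finds an optimal solution of every equational 1-admissible problem in polynomial time.*

**Proof.** We first show that each restart increases the dimension of $\mathrm{aff}(K)$, so that there are at most $n$ restarts.

Consider the check of a vertex $u$. Its support is feasible because $\mathcal F$ is equational, so $x$ is well defined. Suppose that $x\in\mathrm{aff}(K)$. The support of $x$ lies in that of $u$, so $u\pm\eta(u-x)\in P_K$ for small $\eta>0$. Since $u$ is a vertex, $x=u$.

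In Line 7, $u$ has passed its check, so $u\cap B$ is a solution for $(\mathcal F,E\setminus B)$. If it is not minimal, some proper subset $y$ is a solution too. Reverse deletion on $y\cup(E\setminus B)$ gives a minimal solution $x$ with $\delta x<1$. As $\delta\in Q_K$, we have $x\notin P_K$, and hence $x\notin\mathrm{aff}(K)$.

Next we show correctness. The returned vertex $v$ has passed its check, so it is feasible. It is clearly optimal if $\omega=0$. If Line 8 is reached, every $\delta^i$ is rigid. By Lemma 6 and (1), every feasible set then has weight at least $\omega$.

It remains to implement Lines 4 and 6. We use the following result [14, Section 6.5]. Suppose that a pointed rational polyhedron has facets of polynomial encoding length and a polynomial time separation routine. Then any of its points can be written, in polynomial time, as a convex combination of at most $n+1$ vertices plus a vector in the recession cone.

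The polyhedron $Q_K$ is described by $\delta\ge0$ and one inequality for each vertex of $P_K$. Its recession cone is $\mathbb R^n_+$, and separation over it is a linear program over $P_K$. Since $w/\omega\in Q_K$, this gives Line 4.

For Line 6, let $\Phi$ be the face $\{y\in P_K:\delta y=1\}$. Since $\delta$ is a vertex of $Q_K$, the restrictions to $B$ of the vertices of $\Phi$ span $\mathbb R^B$. The coordinates in $B$ are bounded on $\Phi$. Given fewer than $|B|$ independent restrictions, take a non zero vector $c$, supported in $B$, that is orthogonal to them. Minimize and maximize $c$ over $\Phi$. One of the two optimal vertices has $cu\ne0$, and it extends the collection. ■

### 5.3 Application: Shortest Paths in an Unknown Digraph

Let $E$ be the arc set of a digraph with distinct vertices $s$ and $t$, where $t$ is reachable from $s$. A set is feasible if it contains a directed $s$–$t$ path.

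**Corollary 2** *For non negative arc weights, a shortest $s$–$t$ path can be found in polynomial time given only the weights and a test for whether a set of arcs contains an $s$–$t$ path. The endpoints of the arcs need not be known.*

**Proof.** A non negative affine combination of paths is a unit flow, and its support contains a path. So the problem is equational.

Let $z$ be infeasible, and let $S$ be the set of vertices reachable from $s$ in $z$. Let $\delta$ be the incidence vector of the arcs leaving $S$. For a minimal solution $x$, take an $s$–$t$ path in $x\cup z$, and consider the part after its last vertex in $S$. The arcs of this part outside $z$ already form a solution, so they are all of $x$. Exactly one of them leaves $S$. Hence $\delta$ is 1-effective, and Theorem 7 applies. ■

## 6 Maximization Problems

### 6.1 The Framework

A *packing problem* is a non empty family $\mathcal I\subseteq2^E$ closed under taking subsets. We seek a member of maximum weight.

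For non empty $N\subseteq E$, a non zero function $\delta\ge0$ supported in $N$ is *$r$-effective* if there is $\beta\geq0$ such that $\beta/r\le\delta x\le\beta$ for every maximal feasible subset $x$ of $N$. The problem is *$r$-admissible* if such a function exists for every non empty $N$. The maximization framework of [8], with maximality as the required property, then gives ratio $r$.

For $r=1$ nothing new is needed. Let $\mathcal F=\{E\setminus x:x\in\mathcal I\}$. The minimal solutions for $(\mathcal F,E\setminus N)$ are the sets $N\setminus x$, where $x$ is a maximal feasible subset of $N$. If $\delta$ is constant on the latter sets, it is constant on the former. So $\mathcal F$ is 1-admissible whenever $\mathcal I$ is. Therefore the certificates of Theorem 5, Corollary 1 and Theorem 6 apply to exact packing problems.

### 6.2 A Lower Bound for Every $r>1$

For integers $1\le s\le t$ and $A\subseteq E$, define
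$$\mathcal I(s,t,A)=\{y:\ |y|\le t\ \text{ or }\ |y\setminus A|\le s\}.$$

**Lemma 8** *$\mathcal I(s,t,A)$ is $(t/s)$-admissible.*

**Proof.** If $N\subseteq A$, then $N$ is its own only maximal feasible subset, and any non zero $\delta$ will do.

Otherwise let $\delta$ be the incidence vector of $N\setminus A$, and let $m=|N\setminus A|$. Every feasible $y\subseteq N$ has $\delta y\le\min\{m,t\}$. If $\delta y<\min\{m,s\}$, another element of $N\setminus A$ can be added to $y$. So every maximal $y$ has $\delta y\ge\min\{m,s\}$. ■

**Theorem 8** *Fix an integer $c\ge1$, and consider $(1+1/c)$-admissible packing problems with unit weights.*

1. *Let $a\ge2$ and $n\ge6(c+1)$. No randomized algorithm with at most $2^{a-2}$ queries achieves a ratio below $\frac{n}{12(c+1)^2a}$ with probability greater than $1/2$ on all such problems.*
2. *Fix $0<\epsilon<1/2$. Unless* NP = RP, *no randomized polynomial time algorithm achieves ratio $n^{1/2-\epsilon}$ with probability at least $1/2$ on all such problems given by circuits.*

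**Proof.** In both parts let $s=ca$ and $t=(c+1)a$. The key observation is this: if $|y\setminus A|\le s$, then any $t$ elements of $y$ include at least $a$ elements of $A$.

For the first part, let $A$ be a random set of size $h=\lfloor n/(6(c+1))\rfloor$. A fixed set with more than $t$ elements is feasible with probability at most
$$\binom ta\left(\frac hn\right)^a\le\left(\frac{e(c+1)h}{n}\right)^a\le2^{-a}.$$
Compare the run with the run on $\{y:|y|\le t\}$, as in Theorem 2. The algorithm outputs a feasible set of size greater than $t$ with probability at most $1/2$. On the other hand $A$ is feasible, and $h/t\ge n/(12(c+1)^2a)$.

For the second part, take $\varphi$, $\ell$, $q$ and the sets $A_u$ as in Theorem 3, and let $a=2(c+1)\ell$. Declare $y$ feasible if $|y|\le t$, or if $|y\setminus A_u|\le s$ for some satisfying assignment $u$.

Since $a^2=2\ell t$, list decoding any $t$ points of a set $y$ with $|y|>t$ finds every relevant $u$. So feasibility can be tested in polynomial time.

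If $\varphi$ is unsatisfiable, no feasible set has more than $t$ elements. If $\varphi$ is uniquely satisfiable, the problem is $(1+1/c)$-admissible by Lemma 8 and has a feasible set of size $q$. An $n^{1/2-\epsilon}$-approximation then has size at least $\ell^2$, which exceeds $t$ for large $\ell$. This distinguishes the two cases, and so NP = RP. ■

### 6.3 Discussion

Three questions remain open. Theorem 7 requires the problem to be equational, and we do not know whether every 1-admissible problem can be solved in polynomial time from its feasibility test. Theorem 4 bounds queries but not running time. Finally, the instances of Section 4 need $r$ close to 2, and we do not know whether $r<2$ forces a constant factor approximation of the optimum to have a short certificate.
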